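# On the Convergence of Q-Learning Without a Finite State Space or a Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Value iteration solves every Markov decision problem with nonnegative costs, countably many states and finitely many actions per state. The convergence theory of Q-learning, its stochastic counterpart, has relied on a finite state space or on a contraction. We show that neither is needed. Suppose that the return of one optimal policy has a finite moment of order $q>1$. Start Q-learning at zero and use the rate $a/(k+b)$ at the $k$th update of each state-action pair, where $a<1$ and $b$ is large enough in terms of $a$ and $q$ alone. Then the algorithm converges with probability one, with or without discounting, for every order of updates in which each pair recurs. The restriction on $a$ is sharp. For $a\ge1$, including the sample-average rate $1/k$, the algorithm can diverge even when the optimal return has all moments. We locate the corresponding threshold for general decreasing rates, and give a second convergence theorem for rates that depend on the past.

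&nbsp;

Many of the problems for which dynamic programming (DP) was developed have infinitely many states. A queue can have any length, and the cost of holding it is unbounded. If costs are not discounted, some policies may have infinite cost, and the DP operator need not contract in any weighted maximum norm. None of this prevents value iteration from converging. It is natural to ask whether the learning algorithms derived from DP have the same reach.

Watkins and Dayan (1992) proved that Q-learning converges on finite problems. Jaakkola, Jordan and Singh (1994) obtained this result, and the convergence of Sutton's (1988) TD(λ), from one theorem about processes that have finitely many coordinates and contract in a weighted maximum norm. They closed by suggesting that the contraction could be relaxed. On finite spaces this has been done for stochastic shortest path problems (Tsitsiklis, 1994; Yu & Bertsekas, 2013) and for nonexpansive maps (Abounadi, Bertsekas, & Borkar, 2002; Bravo & Cominetti, 2024). The results known to us on infinite spaces assume bounded values and a contraction (Szepesvári & Littman, 1999), or evaluate a fixed policy with finitely many parameters (Tsitsiklis & Van Roy, 1997; Haque & Maguluri, 2024). Delattre and Fournier (2025) point out that maximum norm arguments are unsuited to countable spaces. Ayesta, Foss, Jonckheere and Puricelli (2025) show that a learner on such a space may drift away and stop revisiting states. We assume that states are revisited and ask whether the estimates converge.

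The difficulty is that an infinite problem always contains states that have been sampled only a few times. Their errors are passed to other states and can compound along arbitrarily long paths. We prove a maximal inequality with constant exactly one, which rules out this compounding when the learning rates forget the initial value slowly enough. We also show that compounding does occur when they forget faster.

We first describe the model and state a general theorem, which we apply to Q-learning and TD(λ). We then show that its condition on the rates is sharp, and turn to rates that depend on the past. The general theorem is proved at the end.

## Markov decision problems with countably many states

Let $S$ be a countable set of states, and let $U(i)$ be the finite, nonempty set of actions at state $i$. Executing a *pair* $x=(i,u)$ produces a finite cost $c\ge0$ and a next state $j$, whose joint law depends only on $x$. A terminal state, if there is one, is absorbing and cost free. The *return* is $\sum_{t\ge0}\gamma^tc_t$, where $\gamma\in(0,1]$. Let $Q^*(x)\in[0,\infty]$ be the least expected return when $x$ is executed first.

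Such a problem has a stationary policy $\mu$ that is optimal from every state (Strauch, 1966). Let $G(x)$ be the return obtained by executing $x$ and then following $\mu$. Then

$$Q^*(x)=\mathrm E\,G(x)=\mathrm E_x\{c+\gamma Q^*(j,\mu(j))\}.$$

Our only assumption on the problem is the following.

**Condition M($q$).** *For some optimal stationary $\mu$, we have $\mathrm E\,G(x)^q<\infty$ whenever $Q^*(x)<\infty$.*

The moments need not be bounded in $x$, and nothing is required of any other policy. Cycles of zero cost are allowed.

Q-learning starts from $Q_0=0$. At time $t$ it executes a pair $x_t$, observes $(c_t,j_t)$, and changes one entry:

$$Q_{t+1}(x_t)=(1-\eta_t)Q_t(x_t)+\eta_t\Big[c_t+\gamma\min_{u}Q_t(j_t,u)\Big]. \tag{1}$$

Except in Theorem 6, the rates are *count based*: $\eta_t=\alpha_k$ at the $k$th update of $x_t$. The outcomes can then be drawn in advance, as one i.i.d. list for each pair, with the $k$th update reading the $k$th entry. An order of updates is *fair* if every pair occurs infinitely often.

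Given targets $F_1,F_2,\dots$, define

$$A_0[F]=0,\qquad A_k[F]=(1-\alpha_k)A_{k-1}[F]+\alpha_kF_k.$$

The weight that remains on the initial value is $\Pi_k=\prod_{l\le k}(1-\alpha_l)$. When all $\alpha_k<1$, put $T_k=1/\Pi_k$ and $w_k=\alpha_k/\Pi_k$. Then

$$T_N=1+\sum_{k\le N}w_k,\qquad A_N[F]=\frac1{T_N}\sum_{k\le N}w_kF_k. \tag{2}$$

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and use one standard fact.

**Averaging principle.** *Let $a_k\in[0,1]$ be determined by the past, let $e_k$ be martingale differences, and let $1<p\le2$. Suppose that $\sum a_k=\infty$ and $\sum a_k^p\,\mathrm E\{|e_k|^p\mid\text{past}\}<\infty$ w.p.1. Then $y_k=(1-a_k)y_{k-1}+a_ke_k$ tends to zero w.p.1.*

Indeed, $\sum a_ke_k$ converges (Chow, 1965). Its tails $r_k=\sum_{l>k}a_le_l$ tend to zero and satisfy $y_k+r_k=(1-a_k)(y_{k-1}+r_{k-1})+a_kr_{k-1}$. In particular, if $\sum\alpha_k=\infty$ and $\sum\alpha_k^p<\infty$, then $A_N[F]\to\mathrm EF_1$ for i.i.d. targets in $L^p$.

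## Convergence proof for Q-learning

We compare Q-learning with a linear process on a countable set $\mathcal X$. Each $x\in\mathcal X$ has an i.i.d. list $(c_k^x,\pi_k^x)$, where $c^x_k\ge0$ and $\pi^x_k$ is a nonnegative vector on $\mathcal X$ of total mass at most one. Different lists are independent. Write $\pi v=\sum_y\pi(y)v(y)$, $\bar c(x)=\mathrm Ec^x$ and $Pv(x)=\mathrm E\,\pi^xv$. The process starts at $X_0=0$, and the $k$th update of $x$ is

$$X(x)\leftarrow(1-\alpha_k)X(x)+\alpha_k\,[c_k^x+\pi_k^xX].$$

**Theorem 1.** *For each $p\in(1,2)$ there is a constant $\kappa_p>0$ with the following property. Assume that*

1) *$\alpha_k\in(0,1)$, $\sum_k\alpha_k=\infty$, $w_k\le1$, and $\kappa:=\sum_k\alpha_kw_k^{p-1}\le\kappa_p$;*

2) *some finite function $W\ge0$ satisfies $\|c^x+\pi^xW\|_p\le W(x)$ for all $x$;*

3) *$P^nW\to0$ pointwise.*

*Then w.p.1, simultaneously for all fair orders, $X_t$ converges pointwise to $\sum_{n\ge0}P^n\bar c$. Moreover,*

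$$\Big\|\sup_{\text{orders}}\ \sup_t X_t(x)\Big\|_p\le W(x). \tag{3}$$

The order may depend on all the outcomes, including future ones. Since $\alpha_k\le w_k$, condition 1 implies $\sum\alpha_k^p<\infty$.

For example, let $\alpha_k=a/(k+b)$ with $0<a<1$ and $b\ge1$. The inequality $1-a/n\ge(1-1/n)^a$ gives $T_k\le((k+b)/b)^a$. Hence

$$w_k\le \frac ab,\qquad \kappa\le\frac{a^p\,b^{1-p}}{(1-a)(p-1)},$$

and condition 1 holds once $b$ is large in terms of $a$ and $p$.

The next lemma shows that a moment of the return supplies the function $W$.

**Lemma 1.** *Let $1<p<q$. Consider a Markov chain $(x_t)$ with nonnegative costs whose return $G(x)$ is in $L^q$ from every state. There is a function $W$ such that*

$$0\le W(x)\le C_{p,q}\|G(x)\|_q,\qquad W(x)=\|c_0+\gamma W(x_1)\|_p,\qquad\gamma^n\mathrm E_xW(x_n)\to0,$$

*where the chain starts at $x_0=x$.*

**Proof.** First cap the costs at $L$. Define $W_0=0$ and $W_{n+1}(x)=\|c_0+\gamma W_n(x_1)\|_p$. These functions are finite. Fix $x$ and $n$, and put

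$$Z_t=\gamma^tW_{n-t}(x_t),\qquad Y_t=\gamma^tc_t+Z_{t+1},\qquad Y^*=\max_{t<n}Y_t.$$

Given the history up to $x_t$, the mean of $Y_t^p$ is $Z_t^p$, and $Z_t\le Y_{t-1}$. So $Y_t^p$ is a nonnegative supermartingale, and $\Pr\{Y^*>s\}\le(Z_0/s)^p$. The exponent $r=(p-1)q/(q-1)$ is less than $p$, and therefore $\mathrm E(Y^*)^r\le CZ_0^r$. Telescoping and Hölder's inequality give

$$Z_0^p=\mathrm E\sum_{t<n}(Y_t^p-Z_{t+1}^p)\le p\,\mathrm E\{G(x)(Y^*)^{p-1}\}\le C_{p,q}\|G(x)\|_q\,Z_0^{p-1}.$$

Thus $W_n(x)\le C_{p,q}\|G(x)\|_q$. Let $W$ be the increasing limit as $n,L\to\infty$. The equation for $W$ follows by monotone convergence. Finally, by Jensen's inequality and dominated convergence,

$$\gamma^n\mathrm E_xW(x_n)\le C_{p,q}\Big\|\sum_{t\ge n}\gamma^tc_t\Big\|_q\to0.\qquad\square$$

**Theorem 2.** *Let $1<p<\min(q,2)$, and let the rates satisfy condition 1 of Theorem 1. For every problem satisfying M($q$), w.p.1 and simultaneously for all fair orders, $Q_t(x)\to Q^*(x)$ for every pair $x$. Moreover, $\|\sup_tQ_t(x)\|_p\le C_{p,q}\|G(x)\|_q$.*

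**Proof.** Let $\mathcal X=\{x:Q^*(x)<\infty\}$. This set is closed under the transitions $x\mapsto(j,\mu(j))$. Associate with an outcome $(c,j)$ the vector $\pi$ that puts mass $\gamma$ on $(j,\mu(j))$. Lemma 1 gives conditions 2 and 3, so the linear process converges to $Q^*$ on $\mathcal X$. The minimum in (1) is at most $Q_t(j_t,\mu(j_t))$, so by induction $Q_t\le X_t$ on $\mathcal X$. This proves the moment bound and $\limsup Q_t\le Q^*$.

Now put $\underline Q=\liminf Q_t\ge0$ and $\underline V(j)=\min_u\underline Q(j,u)$. The action sets are finite, so $\underline V(j)=\liminf_t\min_uQ_t(j,u)$. In each list, apply the averaging principle to the capped costs and to the indicator of each next state. Outside a single null set, for every fair order, integer $L$ and finite $S'\subset S$,

$$\underline Q(x)\ge\mathrm E_x\{\min(c,L)+\gamma\min(\underline V(j),L)\,\mathbf 1_{j\in S'}\}.$$

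Hence $\underline Q(x)\ge\mathrm E_x\{c+\gamma\underline Q(j,\nu(j))\}$, where the policy $\nu$ is greedy for $\underline Q$. Iterating shows that $\underline Q$ is at least the expected return under $\nu$, which is at least $Q^*$. $\square$

## Convergence of TD(λ)

Consider an uncontrolled chain with costs of either sign, and start from $V_0=0$. An update selects a state $i$, draws a fresh trajectory $i=i_0,i_1,\dots$, and moves $V(i)$ toward the λ-return $c+\pi V$, where

$$c=\sum_{t\ge0}(\gamma\lambda)^tc_t,\qquad \pi V=(1-\lambda)\sum_{n\ge1}\lambda^{n-1}\gamma^nV(i_n).$$

When $\lambda=0$ only one transition is used, so ordinary on-line TD(0) is included.

**Theorem 3.** *Let $p$, $q$ and the rates be as in Theorem 2, and let $\lambda\in[0,1]$. Suppose that $\sum_t\gamma^t|c_t|$ is in $L^q$ from every state. Then w.p.1, for all fair orders, $V_t$ converges pointwise to the expected return $V^*$.*

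**Proof.** The algorithm is linear in the costs, so we may treat their positive and negative parts separately. Assume $c_t\ge0$, take $W$ from Lemma 1, and put

$$R_n=\sum_{t<n}\gamma^tc_t+\gamma^nW(i_n).$$

The conditional Minkowski inequality gives $\|R_{n+1}\|_p\le\|R_n\|_p\le W(i)$. Letting $n\to\infty$ gives $V^*(i)\le\|G(i)\|_p\le W(i)$. The variable $c+\pi W$ is a convex combination of the $R_n$ if $\lambda<1$, and equals $G(i)$ if $\lambda=1$. This proves condition 2.

Let $P_0$ be the discounted transition matrix. The mean matrix $P$ is a power series in $P_0$, and $P_0W\le W$ implies $PW\le P_0W$. Thus $P^nW\le P_0^nW\to0$, which is condition 3. Finally, $V^*=\bar c+PV^*$ and $0\le V^*\le W$, so $V^*=\sum P^n\bar c$. $\square$

## The critical learning rate

Call $(\alpha_k)$ a *Robbins-Monro sequence* if $\alpha_k\in(0,1]$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. An average that is stopped at a favorable moment is biased upward, as in the stopping problem of Chow and Robbins (1965). The following quantity measures whether this bias can exceed what a $q$th moment allows:

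$$\Lambda_q=\sup_{B\ge1}B^{-q}\sum_k(\alpha_kB-\Pi_k)_+ .$$

**Theorem 4.** *Let $q\ge1$ and $\gamma\in(0,1]$, and let $(\alpha_k)$ be a Robbins-Monro sequence with $\Lambda_q=\infty$. There is a countable absorbing chain, with deterministic nonnegative costs and returns in $L^q$ from every state, on which TD(0) has $\limsup_tV_t(o)=\infty$ w.p.1 at some state $o$. The order of updates is fair and depends only on past observations. If $\Lambda_q=\infty$ for every $q$, the returns can be chosen to have all moments.*

**Proof.** *One state.* Choose $B\ge1$ and $n$ such that

$$\sum_{k\le n}(\alpha_kB-\Pi_k)_+\ge2(1+B)^q+4.$$

Choose $r>0$ with $(1-r)^n\ge1/2$, and then $n'\ge n$ with $\Pi_{n'}\le r$. Let $Y$ equal $1+B$ with probability $r$ and $1$ otherwise, and observe independent copies of $Y$. If the first large value occurs at a time $k\le n$ with $\alpha_kB>\Pi_k$, stop at $\tau=k$. Otherwise stop at $\tau=n'$.

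In the first case $A_\tau[Y]=1+\alpha_kB-\Pi_k$. In the second, $A_\tau[Y]\ge1-r$. Therefore

$$\mathrm EA_\tau[Y]\ge1+r+r(1+B)^q>\mathrm EY^q\ge\|Y\|_q .$$

Put $\rho=\mathrm EA_\tau[Y]/\|Y\|_q>1$.

*A tree.* Take as states the words $(y_1,\dots,y_l)$ over $\{1,1+B\}$ with $0\le l\le d$. If $l<d$, the chain appends an independent copy of $Y$ at no cost. If $l=d$, it pays $\gamma^{-d}\prod_{m\le d}(y_m/\|Y\|_q)$ and terminates. The return from the root has $L^q$ norm one.

Update each leaf once. Then work upward, level by level, updating each state until its own stopping time $\tau$. The values of the children of a state are independent of that state's list. By backward induction, the value produced at $(y_1,\dots,y_l)$ has mean

$$\alpha_1\,\rho^{\,d-l}\,\gamma^{-l}\prod_{m\le l}\frac{y_m}{\|Y\|_q}.$$

At the root this is $\alpha_1\rho^d$.

*The chain.* For $L\ge1$, choose $d_L$ with $\gamma2^{-L}\alpha_1\rho^{d_L}>2L$. Block $L$ consists of finitely many disjoint trees of depth $d_L$. Call the block *good* if the procedure above produces root values whose average is at least $\alpha_1\rho^{d_L}/2$. Take enough trees that this has probability at least $1-2^{-L}$. From the state $o$ the chain moves, at no cost and with probability $2^{-L}$, to a uniformly chosen root in block $L$. Then $\|G(o)\|_q\le1$, and every other state has a bounded return.

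At stage $L$, carry out the procedure on block $L$. If the block is good, update $o$ until $V(o)>L$. This takes finitely many updates w.p.1, since the targets are i.i.d. and bounded, with mean greater than $L$. End the stage by updating $o$ and every state of the first $L$ blocks once. This order is fair. By the Borel-Cantelli lemma, all but finitely many blocks are good.

For the last assertion, build block $L$ with $q=L$. For any fixed $q$, the returns from the roots in the blocks $L\ge q$ then have $L^q$ norm at most one. $\square$

The same failure occurs for an episodic Q-learner that starts at $o$ and updates after every transition. Call the existing actions *ordinary*. Add states $z_1,z_2,\dots$, one for each tree, whose ordinary action terminates at no cost. Add deterministic *travel* actions from $o$ to $z_1$, from $z_n$ to $z_{n+1}$ and to the $n$th root, from each tree state to its children, and from every state to termination. A travel action costs $2$ outside the trees. Inside a tree it costs $1/\alpha_1$ times that tree's largest leaf cost. The ordinary actions remain optimal.

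Once a travel action in a tree has been used, its estimate is at least every ordinary estimate in that tree. The learner begins each stage by using all the travel actions of the first $L$ blocks and those leading to them. It can then perform any required ordinary update by traveling to the state, acting, and terminating. It also updates the corresponding $z_n$ once per stage. The estimate of the optimal action at $o$ is unbounded, while the travel estimates there never exceed $2$. So the greedy action at $o$ is wrong infinitely often.

Theorems 2 and 4 meet at an explicit threshold. For rates in $(0,1)$ define the *critical moment*

$$p^*=\inf\Big\{p>1:\ \sum_k\alpha_k\min(1,w_k)^{p-1}<\infty\Big\}\in[1,\infty].$$

A *tail* of the sequence is $(\alpha_{n+k})_{k\ge1}$ for some $n\ge0$.

**Theorem 5.** *Let $(\alpha_k)$ be a nonincreasing Robbins-Monro sequence in $(0,1)$, and let $q\ge1$.*

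1) *If $p^*<\min(q,2)$, every sufficiently late tail makes Q-learning converge on all problems satisfying M($q$), for all fair orders.*

2) *If $q<p^*$ or $q=1$, every tail diverges on some problem satisfying M($q$), for some fair order that depends only on the past.*

**Proof.** Passing to a tail multiplies the remaining $w_k$ by $\Pi_n$. It therefore leaves $p^*$ unchanged.

For part 1, choose $p\in(p^*,\min(q,2))$. For large $k$, choose $k_0\le k$ with $\sum_{l=k_0}^k\alpha_l\in[1/4,1/2]$. Then $k_0\to\infty$ as $k\to\infty$. For $k_0\le l\le k$ we have $\alpha_l\ge\alpha_k$ and $\Pi_l\le2\Pi_k$, so $w_l\ge w_k/2$. Hence

$$\sum_{l\ge k_0}\alpha_l\min(1,w_l)^{p-1}\ge\tfrac14\min(1,w_k/2)^{p-1},$$

which forces $w_k\to0$. Every sufficiently late tail thus satisfies condition 1 of Theorem 1, and Theorem 2 applies.

For part 2, suppose that $\Lambda_q<\infty$. If $w_k\ge2^{-l}$ and $B=2^{l+1}$, then $\alpha_kB-\Pi_k\ge\alpha_kB/2$. So

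$$\sum_{k:\,w_k\ge2^{-l}}\alpha_k\le C\,2^{l(q-1)}\qquad(l\ge0).$$

Summing over dyadic ranges of $w_k$ shows that $p^*\le q$. Thus $q<p^*$ implies $\Lambda_q=\infty$. Also $\Lambda_1=\sum\alpha_k=\infty$. The same holds for every tail, and Theorem 4 applies. $\square$

For $\alpha_k=a/(k+b)$, the weight $w_k$ is of order $k^{a-1}$. So $p^*=1$ when $a<1$, and $p^*=\infty$ when $a\ge1$. The rates $(k+b)^{-\omega}$ with $1/2<\omega<1$ also have $p^*=\infty$. For $1/k$ we have $\Pi_k=0$, and Theorem 4 applies directly for every $q$. Intermediate values occur as well: rates that eventually equal $k^{-1}(1-\beta/\log k)$, with $\beta>0$, have $p^*=1+1/\beta$.

## Learning rates that depend on the past

In Theorem 4 the squared rates are summable for each pair separately. We now show that arbitrary rates are safe when their squares are summable over all pairs together. Let $x_t$ and $\eta_t\in[0,1]$ be determined by the past, and assume that w.p.1

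$$\sum_t\eta_t^2<\infty,\qquad\sum_t\eta_t\mathbf 1_{x_t=x}=\infty\quad\text{for every }x. \tag{4}$$

One such rule, valid for any fair order, uses $1/(k+n^2)$ at the $k$th update of the $n$th pair discovered.

**Theorem 6.** *Under M(2) and (4), Q-learning converges pointwise to $Q^*$ w.p.1.*

**Proof.** The proof that $\liminf Q_t\ge Q^*$ carries over from Theorem 2: apply the averaging principle to the capped targets and then use Fatou's lemma.

For the upper bound, work on $\{x:Q^*(x)<\infty\}$. Write $y=(j,\mu(j))$, $Pv(x)=\gamma\mathrm E_xv(y)$ and $\xi=c+\gamma Q^*(y)-Q^*(x)$. The error $\Delta_t=Q_t-Q^*$ satisfies $\Delta_0\le0$ and

$$\Delta_{t+1}(x_t)\le(1-\eta_t)\Delta_t(x_t)+\eta_t[\xi_t+\gamma\Delta_t(y_t)]. \tag{5}$$

We weight the error by the standard deviation $\sigma(x)$ of $G(x)$. The law of total variance gives (cf. Sobel, 1982)

$$\sigma(x)^2=\mathrm E_x\{\xi^2+\gamma^2\sigma(y)^2\}. \tag{6}$$

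By (5) and (6), $\Delta_t(x)\le0$ for all $t$ wherever $\sigma(x)=0$. Elsewhere define

$$Z_t=\Delta_t/\sigma,\qquad\rho=P\sigma/\sigma\in[0,1],\qquad g=1-\rho,\qquad R_t=\max\Big(1,\ \sup_{s\le t,\,x}Z_s(x)\Big).$$

At $x=x_t$, inequality (5) gives

$$Z_{t+1}(x)\le(1-\eta_t)Z_t(x)+\eta_t[\rho(x)R_t+e_t],\qquad e_t=\frac{\xi_t+R_t[\gamma\sigma(y_t)-P\sigma(x)]}{\sigma(x)}.$$

The noise $e_t$ has conditional mean zero. By (6) and the Cauchy-Schwarz inequality, its conditional variance is at most

$$(1+R_t^2)(1-\rho(x)^2)\le4R_t^2\,g(x).$$

So the noise is small wherever the contraction is weak. If $g(x)=0$, the update cannot raise $R_t$. Define

$$\Psi(Z,r)=r+\sum_{x:\,g(x)>0}\frac{(Z(x)-\rho(x)r)_+^2}{g(x)\,r}.$$

Then $\Psi(Z_0,R_0)=1$, and the variance bound gives

$$\mathrm E\{\Psi(Z_{t+1},R_t)\mid\text{past}\}\le\Psi(Z_t,R_t)+4\eta_t^2R_t.$$

If the update sets a record, raise $r$ from $R_t$ to $R_{t+1}=Z_{t+1}(x)$. No term of the sum increases. Along the way $d=(Z_{t+1}(x)-\rho r)/(gr)$ is at least one, and the term for $x$ has derivative $-2\rho d-gd^2\le-1$. So $\Psi$ does not increase.

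It follows that $\Psi(Z_t,R_t)/\prod_{s<t}(1+4\eta_s^2)$ is a nonnegative supermartingale. By (4), $R_\infty<\infty$ w.p.1.

Now replace $\Delta_t(y_t)$ in (5) by its positive part. The resulting target has conditional variance at most $2R_t^2\sigma(x_t)^2$. The averaging principle and Fatou's lemma, with the dominating function $R_\infty\sigma$, show that $\bar\Delta=\limsup_t(\Delta_t)_+$ satisfies $\bar\Delta\le P\bar\Delta$. Therefore

$$\bar\Delta(x)\le R_\infty P^n\sigma(x)\le R_\infty\Big\|\sum_{t\ge n}\gamma^tc_t\Big\|_2\to0,$$

where the last sum is the tail of $G(x)$. $\square$

## Conclusions

For nonnegative costs, Q-learning has nearly the same range as value iteration. A moment of any order above one, for the return of a single optimal policy, replaces both the finite state space and the contraction. A first moment alone is not enough for any count-based Robbins-Monro rule. On infinite problems it also matters how quickly the initial value is forgotten, and the sample average lies just on the divergent side of the threshold.

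The theorems assume that every pair is updated infinitely often, and they give no rate of convergence. Theorem 5 leaves open the boundary $q=p^*>1$ and the range $2\le p^*<q$. The exploration in Theorem 4 reacts to the observations, and we do not know whether TD(0) with rate $1/k$ can diverge when it simply follows the chain. Theorem 3 does not cover on-line eligibility traces.

## Proof of Theorem 1

We use three lemmas. The first bounds the probability of crossing a random boundary, in the manner of Hájek and Rényi (1955). The second is the inequality with constant one for a single coordinate. The third extends it to all coordinates. Condition 1 is assumed throughout, and constants depend only on $p$. Put

$$h(z)=\min(z^2,|z|),\qquad b(z)=\min(z^2,|z|^p).$$

**Lemma 2.** *Let $s>0$, and let $(\xi_k,\zeta_k)$ be i.i.d. with $\mathrm E\xi=0$, $0\le\zeta\le s$ and $\mathrm E\zeta=\epsilon$. Put $d_k=s+\epsilon(T_{k-1}-1)$. Then*

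$$\Pr\Big\{\sum_{k\le N}w_k(\xi_k-\zeta_k)>s\ \text{ for some }N\Big\}\le C\sum_k\mathrm E\,h(w_k\xi/d_k).$$

**Proof.** Let $Y_N=\sum_{k\le N}w_k\xi_k$ and $D_k=s+\sum_{l<k}w_l\zeta_l$. The event implies that $Y_N>D_N$ for some $N$. Let $\Phi(z)=z_+^2$ for $z\le1$ and $\Phi(z)=2z-1$ for $z\ge1$. The derivative $\Phi'$ is 2-Lipschitz and lies in $[0,2]$, so

$$\Phi(z+y)\le\Phi(z)+\Phi'(z)y+2h(y).$$

Apply this with $z=Y_{k-1}/D_k$ and $y=w_k\xi_k/D_k$. The sequence $D_k$ is nondecreasing and determined by the past. Hence

$$\Phi(Y_N/D_N)-2\sum_{k\le N}h(w_k\xi_k/D_k)$$

is a supermartingale that starts at zero. By optional stopping, the probability in question is at most $2\sum_k\mathrm Eh(w_k\xi_k/D_k)$.

It remains to replace $D_k$ by its mean $d_k$. The variable $D_k/s-1$ is a sum of independent variables in $[0,1]$, with mean $\nu=d_k/s-1$. By Chernoff's bound it falls below $\nu/2$ with probability at most $e^{-\nu/8}$. Thus

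$$\mathrm E(d_k/D_k)^2\le4+(1+\nu)^2e^{-\nu/8}\le C.$$

Since $D_k$ is independent of $\xi_k$ and $h(\ell z)\le(1+\ell^2)h(z)$, the lemma follows. $\square$

The targets of a coordinate can depend, through cycles, on its own value. The next lemma therefore lets the target be a function of that value.

**Lemma 3.** *Let $f$ be a random nonnegative function on $[0,\infty)$, with $f(0)$ bounded. Assume that, for some $\theta<1$,*

$$0\le f(s')-f(s)\le\theta(s'-s)\quad(s'\ge s),\qquad f(\ell s)\le\ell f(s)\quad(\ell\ge1).$$

*Let $f_1,f_2,\dots$ be further independent copies of $f$, and let $M$ be the fixed point of the contraction*

$$s\mapsto\sup_N\frac1{T_N}\sum_{k\le N}w_kf_k(s).$$

*If $\kappa_p$ is small enough, then $\mathrm EM^p\le\mathrm Ef(M)^p$.*

**Proof.** The function $m(s)=\mathrm Ef(s)$ has a unique fixed point. If it is zero, then $f(0)=0$ and $M=0$. Otherwise rescale so that the fixed point is $1$. The averaging principle then gives $M\ge1$.

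For $s\ge1$ define

$$\xi=f(1)-1,\qquad\zeta(s)=s+\xi-f(s),\qquad\epsilon(s)=\mathrm E\zeta(s)=s-m(s).$$

Then $\xi\ge-1$, $\mathrm E\xi=0$ and $1\le m(s)\le s$. The assumptions on $f$ give

$$(s-1)\,\xi_-\le\zeta(s)\le s-1, \tag{7}$$

where $\xi_-=\max(-\xi,0)$. Put

$$\Gamma(s)=s^p-m(s)^p,\qquad J(s)=\mathrm Ef(s)^p-m(s)^p,\qquad K=\mathrm E\,b(\xi).$$

We must show that $\mathrm E\Gamma(M)\le\mathrm EJ(M)$.

*Step 1: $\mathrm E\Gamma(M)\le C_1\kappa K$.* By (2), $M>s$ exactly when $\sum_{k\le N}w_k(\xi_k-\zeta_k(s))>s$ for some $N$. Lemma 2 applies with $d_k=m(s)+T_{k-1}\epsilon(s)$. Since $T_{k-1}\ge1$, convexity gives

$$d_k^p\ge m(s)^p+T_{k-1}\Gamma(s)\ge1+T_{k-1}\Gamma(s).$$

The function $\Gamma$ increases continuously from $0$ to $\infty$, because its derivative is at least $p(1-\theta)$ almost everywhere. So for every $v\ge0$,

$$\Pr\{\Gamma(M)>v\}\le C\sum_k\mathrm E\,h\big(w_k\xi\,(1+T_{k-1}v)^{-1/p}\big).$$

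As $1<p<2$, direct integration gives $\int_1^\infty h(zt^{-1/p})\,dt\le Cb(z)$. As $w_k\le1$, we have $b(w_kz)\le w_k^pb(z)$ and $T_k\le2T_{k-1}$. Integrating over $v$ therefore yields

$$\mathrm E\Gamma(M)\le C\sum_k\frac{w_k^p}{T_{k-1}}\,K\le C_1\kappa K.$$

*Step 2: $K\le C_2\,(J(s)+\Gamma(s))$ for every $s\ge1$.* We drop the argument $s$. For $z\ge-1$ we have $(1+z)^p-1-pz\ge c_pb(z)$, with $c_p>0$. Hence

$$J\ge c_p\,\mathrm E\Big\{m^p\,b\Big(\frac{f-m}m\Big)\Big\}.$$

Also $\Gamma\ge s^{p-1}\epsilon$.

Suppose first that $s\le2$. Then $m^pb(z/m)\ge b(z)/2$, and (7) gives $\mathrm{Var}\,\zeta\le\epsilon$. Since $\xi=(f-m)+(\zeta-\epsilon)$ and $b(y+z)\le4b(y)+4b(z)$,

$$K\le4\,\mathrm Eb(f-m)+4\,\mathrm{Var}\,\zeta\le8J/c_p+4\Gamma.$$

Suppose next that $s>2$. By (7), $\mathrm E|\xi|=2\mathrm E\xi_-\le2\epsilon$. So

$$\mathrm E\{b(\xi);\ \xi\le2s\}\le(2s)^{p-1}\mathrm E|\xi|\le4\Gamma.$$

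If $\xi>2s$, then $f-m>\xi/2>m$, and so $m^pb((f-m)/m)\ge b(\xi)/4$. Thus $\mathrm E\{b(\xi);\ \xi>2s\}\le4J/c_p$. This completes Step 2.

Take $s=M$ in Step 2, average, and combine with Step 1:

$$\mathrm E\Gamma(M)\le C_1C_2\,\kappa\,[\mathrm EJ(M)+\mathrm E\Gamma(M)].$$

All the terms are finite, because $M$ is bounded. The choice $\kappa_p=1/(2C_1C_2)$, which does not depend on $\theta$, proves the lemma. $\square$

Define a random operator on nonnegative functions by

$$Hv(x)=\sup_N\frac1{T_N}\sum_{k\le N}w_k\,(c_k^x+\pi_k^xv).$$

It lets every coordinate stop sampling at the most favorable moment.

**Lemma 4.** *Under conditions 1 and 2 there is a random function $M\ge0$ with $M=HM$ and $\|M(x)\|_p\le W(x)$. For each $x$ there is also a random function $M^x\ge0$, independent of the list at $x$, such that $M^x\le M\le M^x+M(x)$.*

**Proof.** Assume first that $\mathcal X$ is finite, the costs are bounded, and every $\pi$ has mass at most $\theta<1$. Then $H$ is a contraction. Let $M$ be its fixed point.

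Fix $x$. We remove the dependence on its list by prescribing its value, a device used for empirical decision problems by Agarwal, Kakade and Yang (2020). For $s\ge0$, let $v^s$ be the unique function with $v^s(x)=s$ and $v^s(y)=Hv^s(y)$ for $y\ne x$. It depends only on the other lists, and $M=v^{M(x)}$.

The operator $H$ is monotone, with $H(v+\delta)\le Hv+\delta$ for $\delta\ge0$ and $H(\ell v)\le\ell Hv$ for $\ell\ge1$. Comparison of fixed points gives

$$v^s\le v^{s+\delta}\le v^s+\delta,\qquad v^{\ell s}\le\ell v^s.$$

So $M^x=v^0$ has the stated properties.

Let $(c,\pi)$ be a fresh draw from the law of the list at $x$. Given the other lists, $f(s)=c+\pi v^s$ satisfies the assumptions of Lemma 3, and $M(x)$ is the fixed point in that lemma. Put $\phi(y)=\|M(y)\|_p$. Lemma 3, followed by Minkowski's inequality conditionally on $(c,\pi)$, gives

$$\phi(x)\le\|c+\pi M\|_p\le\|c+\pi\phi\|_p.$$

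The map $\mathcal Nv(x)=\|c^x+\pi^xv\|_p$ is a monotone contraction on nonnegative functions. We have shown that $\phi\le\mathcal N\phi$, and condition 2 says that $\mathcal NW\le W$. Iterating both inequalities gives $\phi\le W$.

In the general case, take finite sets $\mathcal X_L$ increasing to $\mathcal X$. Cap the costs at $L$, restrict each $\pi$ to $\mathcal X_L$, and multiply it by $1-1/L$. Condition 2 still holds. The resulting functions $M$ and $M^x$, extended by zero, increase with $L$. Their limits have all the stated properties by monotone convergence. $\square$

**Proof of Theorem 1.** By (2) and the equation $M=HM$, induction gives $X_t\le M$ for every order. This proves (3).

For each $x$, each $y$ and each finite $\mathcal Y\subset\mathcal X$, apply the averaging principle to the four sequences

$$c_k^x,\qquad\pi_k^x(y),\qquad\pi_k^x\mathbf 1_{\mathcal Y^c},\qquad\pi_k^x(M^x\mathbf 1_{\mathcal Y^c}).$$

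The last is i.i.d. given the other lists. Its conditional $p$th moment is finite w.p.1, because $\|\pi^xM^x\|_p\le\|\pi^xW\|_p\le W(x)$. Also $\mathrm E\,P^nM\le P^nW\to0$, so Fatou's lemma gives $\liminf_nP^nM(x)=0$ w.p.1. These are countably many statements, and none involves the order of updates. Fix an outcome for which they all hold and $M$ is finite, and take any fair order.

Let $\overline X=\limsup X_t$ and $\underline X=\liminf X_t$, and let $\delta>0$. For all large $k$, the $k$th target at $x$ is at most

$$c_k^x+\sum_{y\in\mathcal Y}\pi_k^x(y)\,(\overline X(y)+\delta)+\pi_k^x\big[(M^x+M(x))\mathbf 1_{\mathcal Y^c}\big].$$

Average over $k$, let $\delta\to0$, and let $\mathcal Y$ increase to $\mathcal X$. Since $PM^x(x)<\infty$, this gives $\overline X\le\bar c+P\overline X$. Iterating and using $\overline X\le M$,

$$\overline X(x)\le\sum_{n\ge0}P^n\bar c(x)+\liminf_nP^nM(x)=\sum_{n\ge0}P^n\bar c(x).$$

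For the lower bound, discard the nonnegative terms outside $\mathcal Y$. The same argument gives $\underline X\ge\bar c+P\underline X$, and hence $\underline X\ge\sum_{n\ge0}P^n\bar c$. $\square$
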